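\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\proj}{proj}

\title{On the polyhedrality of the $S$-Chv\'atal-Gomory closure: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Chv\'atal-Gomory cut can be tightened when the feasible integer points are known to lie in a set $S$. Dash, G\"unl\"uk and Lee proved that the tightened cuts for a rational polyhedron $P\subseteq\conv(S)$ define a rational polyhedron whenever $S$ consists of the integer points of a rational polyhedron. We give a short, self-contained proof. Its main tool is a one-sided form of Dirichlet's approximation theorem, which handles packing and covering inequalities with a single estimate. The proof also shows that the hypothesis $P\subseteq\conv(S)$ is unnecessary, in both the pure and the mixed-integer setting.
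\end{abstract}

\section{Introduction}

The cutting planes of Gomory~\cite{G58} and Chv\'atal~\cite{C73} come from rounding. If $\alpha\in\Z^n$ and $\alpha x\le\beta$ is valid for a polyhedron $P\subseteq\R^n$, then the integer points of $P$ satisfy the \emph{Chv\'atal-Gomory (CG) cut} $\alpha x\le\floor{\beta}$. Schrijver~\cite{S80} showed that the CG cuts of a rational polyhedron together define a rational polyhedron.

One can round further if the points of interest lie in a known set $S\subseteq\Z^n$. The \emph{$S$-CG cut} obtained from $\alpha x\le\beta$ is
\[
\alpha x\le\floor{\beta}_{S,\alpha},\qquad\text{where}\quad
\floor{\beta}_{S,\alpha}=\max\{\alpha z:\ z\in S,\ \alpha z\le\beta\}.
\]
Here $\max\emptyset=-\infty$, in which case no point satisfies the cut. The \emph{$S$-CG closure} $P_S$ is the intersection of all $S$-CG cuts for $P$.

Cuts of this kind were studied by Pokutta~\cite{P11} and by Dunkel and Schulz~\cite{DS12}. The latter proved that $P_S$ is a rational polytope when $S=\{0,1\}^n$ and $P\subseteq[0,1]^n$ is a rational polytope. Dash, G\"unl\"uk and Lee extended this first to sets $S$ given by variable bounds~\cite{DGL21}, and then to sets given by arbitrary rational linear constraints~\cite[Theorem~1.1]{DGL22}. Their general result is the case $P\subseteq\conv(S)$ of the following theorem.

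\begin{theorem}\label{thm:main}
Let $P,R\subseteq\R^n$ be rational polyhedra and let $S=R\cap\Z^n$. Then $P_S$ is a rational polyhedron.
\end{theorem}

Our proof sorts the valid inequalities of $P$ into classes according to which points of $S$ violate them. Section~\ref{sec:class} shows that the cuts from any one class define a rational polyhedron. It then remains to see that finitely many classes suffice. If $\alpha$ takes both signs on the recession cone of $R$, this follows by reducing multipliers modulo~$1$ (Section~\ref{sec:nonuniform}). Otherwise it follows by a descent on the multipliers (Section~\ref{sec:uniform}). Section~\ref{sec:general} combines these facts, and Section~\ref{sec:mixed} adds continuous variables. Besides Farkas' lemma and the Minkowski-Weyl theorem (see~\cite{CCZ}), we use only the classical theorems of Meyer and Dirichlet, stated below.

\subsection{Related work}

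The only earlier proof for general $R$ that we know of is the one in~\cite{DGL22}. It treats cylinders, covering polyhedra, packing polyhedra, pointed polyhedra and polyhedra containing lines in turn, and links these cases by unimodular maps and projections. It also imports from~\cite{DGL21} the theorems for finite $S$ and for products of a finite set with a lattice, as well as parts of its central estimate.

We keep several ideas from that work. The distinction between uniform and nonuniform signs is in~\cite[Section~3.3]{DGL22}. The plan of Section~\ref{sec:descent} is from~\cite{DGL21} and~\cite[Sections~3.1 and~3.2]{DGL22}: subtract a multiple of a Dirichlet approximation from the multiplier vector, compensate by moving along a ray, and finally truncate $S$ to a finite set. Grouping inequalities by the partition of $S$ they induce goes back to the treatment of finite $S$ in~\cite{DS12,DGL21}. Taking fractional parts of multipliers is Schrijver's argument~\cite{S80}.

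Two changes make the proof short. First, we approximate the multiplier vector \emph{from below}. The relevant slacks are bounded on one side over $S$, so an error of known sign can be estimated in one line. This replaces the ordering of the multipliers, the tilting ratio and the recursively defined constants of~\cite{DGL22}, together with the estimates built on them. Second, we apply the partition argument directly to the infinite set $S$. As a result we need no change of coordinates, no auxiliary closure and no case distinction on the shape of $R$ or $P$.

Short proofs are known for several other closures. Averkov~\cite{A12} used the Gordan-Dickson lemma for lattice-free sets of bounded max-facet-width, a condition that can fail for $S$-CG cuts~\cite[Section~1.1]{DGL22}. Del Pia et al.~\cite{DGLZ} used well-quasi-ordering for the aggregation closure of packing polyhedra. For the ordinary CG closure, Braun and Pokutta~\cite{BP14} combined Diophantine approximation with compactness to reprove the theorem of Dadush et al.~\cite{DDV14} on compact convex sets, and Zhu~\cite{Z21} extended that theorem to certain unbounded sets. We do not use these results.

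\subsection{Formal description of the $S$-CG closure}

There is nothing to prove if $P_S=\emptyset$, so assume $P_S\neq\emptyset$. Then every rational valid inequality for $P$ is satisfied by some point of $S$. In particular, $P$ and $S$ are nonempty.

We represent an inequality $\alpha x\le\beta$ by its slack, the affine function $f(x)=\beta-\alpha x$, and call $f$ \emph{rational} or \emph{integral} if $(\alpha,\beta)$ is. Let $K$ be the set of affine functions that are nonnegative on $P$. By Farkas' lemma, $K$ is a rational polyhedral cone. Let $\Pi$ be the set of its rational members. For $f\in\Pi$, define the \emph{gap} and the \emph{violated set} of $f$ by
\[
g(f)=\min\{f(z):\ z\in S,\ f(z)\ge0\},\qquad N(f)=\{z\in S:\ f(z)<0\}.
\]
The minimum exists because the values of $f$ on $\Z^n$ have a common denominator.

In this notation the $S$-CG cut reads $f(x)\ge g(f)$. It is unchanged when $f$ is multiplied by a positive rational. For a fixed $\alpha\in\Z^n$, the strongest cut comes from $\beta=\max\{\alpha x:x\in P\}$, which is rational. Hence
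\begin{equation}\label{eq:closure}
P_S=\{x\in\R^n:\ f(x)\ge g(f)\text{ for all }f\in\Pi\}\subseteq P,
\end{equation}
and this agrees with the definition by supporting inequalities in~\cite{DGL22}.

For $f,f'\in\Pi$, we say that $f'$ \emph{dominates} $f$ if every $x\in P$ with $f'(x)\ge g(f')$ satisfies $f(x)\ge g(f)$. This relation is transitive. Moreover,
\begin{equation}\label{eq:dom}
f-f'\in K\ \text{ and }\ g(f')\ge g(f)\quad\Longrightarrow\quad f'\text{ dominates }f,
\end{equation}
since such a point $x$ then has $f(x)\ge f'(x)\ge g(f')\ge g(f)$.

Finally, write $R=Q+\cone\{r^1,\dots,r^h\}$, where $Q$ is a polytope, $h\ge0$ and $r^j\in\Z^n$. The cone need not be pointed. Let $V$ be the finite set of integer points in $Q+\sum_j[0,1]r^j$. Splitting the coefficient of each $r^j$ into its integer and fractional parts gives
\begin{equation}\label{eq:S}
S=\Big\{v+\sum_{j=1}^hk_jr^j:\ v\in V,\ k\in\Z_+^h\Big\}.
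\end{equation}
The \emph{steps} of an affine function $f$ are the numbers $\partial_jf=f(x+r^j)-f(x)$, which do not depend on $x$. We say that $f$ has \emph{uniform signs} if its steps are all nonnegative or all nonpositive, and \emph{nonuniform signs} otherwise.

\section{Inequalities with the same violated set}\label{sec:class}

This section deals with a single class of inequalities. We need the following standard fact.

\begin{theorem}[Meyer~\cite{M74}]\label{thm:meyer}
The convex hull of the integer points of a rational polyhedron is a rational polyhedron.
\end{theorem}

\begin{lemma}\label{lem:class}
Let $N=N(f_0)$ for some $f_0\in\Pi$. Then
\[
X_N=\{x\in\R^n:\ f(x)\ge g(f)\text{ for all }f\in\Pi\text{ with }N(f)=N\}
\]
is a rational polyhedron.
\end{lemma}

\begin{proof}
Scale $f_0$ to be integral. Then $N$ and $S\setminus N$ consist of the integer points of $R$ with $f_0\le-1$ and with $f_0\ge0$, respectively. By Theorem~\ref{thm:meyer}, each has a convex hull that is empty or generated by finitely many rational points and rays. Therefore
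\[
C=\{(f,\gamma)\in K\times\R_+:\ f\le0\text{ on }N,\ \ f\ge\gamma\text{ on }S\setminus N\}
\]
is defined by finitely many homogeneous rational linear inequalities. Let $(f_1,\gamma_1),\dots,(f_p,\gamma_p)$ be rational generators of the cone $C$. We claim that $X_N$ is the solution set of
\begin{equation}\label{eq:system}
f_i(x)\ge\gamma_i\qquad(i=1,\dots,p).
\end{equation}
If $f\in\Pi$ and $N(f)=N$, then $(f,g(f))\in C$. So $f(x)\ge g(f)$ is a nonnegative combination of the inequalities~\eqref{eq:system}, and every solution of~\eqref{eq:system} lies in $X_N$.

Conversely, let $x\in X_N$ and fix $i$. For rational $\varepsilon>0$, the function $f=f_i+\varepsilon f_0\in\Pi$ is negative on $N$ and at least $\gamma_i\ge0$ on $S\setminus N$. Thus $N(f)=N$ and $g(f)\ge\gamma_i$, so $f_i(x)+\varepsilon f_0(x)\ge\gamma_i$. Letting $\varepsilon\to0$ gives~\eqref{eq:system}.
\end{proof}

\section{Inequalities with nonuniform signs}\label{sec:nonuniform}

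When $f$ has steps of both signs, its set of values on $S$ is periodic, and we can argue as for ordinary CG cuts.

\begin{theorem}\label{thm:nonuniform}
There is a finite family $\mathcal N_0$ of violated sets such that every $f\in\Pi$ with nonuniform signs is dominated by some $f'\in\Pi$ with $N(f')\in\mathcal N_0$.
\end{theorem}

\begin{proof}
Fix integral generators $s_1,\dots,s_m$ of $K$. Scale $f$ so that its steps are integers with greatest common divisor~$1$. For each nonzero step $a$ there is a step $b$ of the opposite sign, and $-a=(|b|-1)a+|a|b$. Hence every integer is a \emph{nonnegative} integer combination of the steps. By~\eqref{eq:S}, this gives $f(S)+\Z\subseteq f(S)$.

Write $f=\sum_i\lambda_is_i$ with $\lambda\ge0$, and let $f'=\sum_i(\lambda_i-\floor{\lambda_i})s_i$. Then $f-f'$ is an integral member of $K$. It follows that $f'\in\Pi$ and $f'(S)\subseteq f(S)+\Z\subseteq f(S)$. So $g(f')\ge g(f)$, and $f'$ dominates $f$ by~\eqref{eq:dom}.

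The steps of $f'$ are integers. Thus a point $v+\sum_jk_jr^j$ as in~\eqref{eq:S} lies in $N(f')$ if and only if
\[
\floor{f'(v)}+\sum_jk_j\,\partial_jf'<0.
\]
Hence $N(f')$ is determined by the integers $\floor{f'(v)}$ for $v\in V$ and $\partial_jf'$ for $1\le j\le h$. These have only finitely many possible values, because $f'$ lies in the bounded set $\sum_i[0,1]s_i$.
\end{proof}

\section{Inequalities with uniform signs}\label{sec:uniform}

With uniform signs, $f(S)$ need not be periodic, and we must choose with more care what to subtract from the multipliers. We first prove the approximation lemma that makes this choice.

\subsection{One-sided approximation}

\begin{theorem}[Dirichlet~\cite{D42}]\label{thm:dirichlet}
For any finitely many real numbers $w_i$ and any $\delta>0$, there are integers $q\ge1$ and $d_i$ such that $|qw_i-d_i|<\delta$ for all $i$.
\end{theorem}

For positive $w_i$, increasing $q$ slightly makes all the errors positive. Compactness then gives a uniform statement.

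\begin{lemma}\label{lem:approx}
Let $m\ge1$ and $0<\varepsilon<1$. There is $M>0$ such that every $\lambda\in\R_+^m$ with $\|\lambda\|_1>M$ can be written as
\[
\lambda=\rho(d+e),\qquad\text{where}\quad \rho\ge4,\quad d\in\Z_+^m\setminus\{0\},\quad e\in\R_+^m,\quad\|e\|_1\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Otherwise there are nonzero vectors $\lambda^k\in\R_+^m$ with $\|\lambda^k\|_1\to\infty$, none of which has this form. After passing to a subsequence, $w^k=\lambda^k/\|\lambda^k\|_1$ converges to some $w\ge0$ with $\|w\|_1=1$. Let $I=\{i:w_i>0\}$. Theorem~\ref{thm:dirichlet} gives integers $q\ge1$ and $d_i$ with
\[
|qw_i-d_i|<\varepsilon w_i/2\qquad(i\in I).
\]
These $d_i$ are positive. Put $d_i=0$ for $i\notin I$, and let $t=q+\varepsilon/2$ and $e^k=tw^k-d$.

For $i\in I$, the entry $e_i^k$ tends to $tw_i-d_i$, which lies strictly between $0$ and $\varepsilon w_i$. For $i\notin I$, the entry $e_i^k=tw_i^k$ is nonnegative and tends to $0$. So for large $k$ we have $e^k\ge0$, $\|e^k\|_1\le\varepsilon$ and $\rho:=\|\lambda^k\|_1/t\ge4$. But $\lambda^k=\rho(d+e^k)$, a contradiction.
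\end{proof}

\subsection{Covering and packing inequalities}\label{sec:descent}

Fix $\sigma\in\{1,-1\}$ and consider the rational polyhedral cone
\[
K_\sigma=\{f\in K:\ \sigma\,\partial_jf\ge0\text{ for all }j\}.
\]
The choice $\sigma=1$ corresponds to covering inequalities and $\sigma=-1$ to packing inequalities. Let $s_1,\dots,s_m$ now denote integral generators of $K_\sigma$, and write $f_\lambda=\sum_i\lambda_is_i$ for $\lambda\in\R_+^m$. Choose $B\ge1$ such that $\sigma s_i(v)\ge-B$ for all $i$ and all $v\in V$. Each $\sigma s_i$ has nonnegative steps, so~\eqref{eq:S} gives
\begin{equation}\label{eq:lower}
\sigma f_\lambda(z)\ge-B\|\lambda\|_1\qquad\text{for all }z\in S\text{ and }\lambda\in\R_+^m.
\end{equation}
Let $M$ be given by Lemma~\ref{lem:approx} with $\varepsilon=1/(2B)$. We call $\lambda\in\R^m_+$ \emph{reduced} if $N(f_\lambda)=\emptyset$ or
\begin{equation}\label{eq:reduced}
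\|\lambda\|_1\le M\,|\partial_jf_\lambda|\qquad\text{for every }j\text{ with }\partial_jf_\lambda\ne0.
\end{equation}

\begin{lemma}\label{lem:finite}
The family $\mathcal N_\sigma=\{N(f_\lambda):\lambda\text{ is reduced}\}$ is finite.
\end{lemma}

\begin{proof}
Fix an integer $L>BM$. For each $z\in S$, fix a representation $z=v+\sum_jk_jr^j$ as in~\eqref{eq:S}, and let $\bar z=v+\sum_j\min\{k_j,L\}r^j$. The points $\bar z$ form a finite set $F\subseteq S$.

Let $\lambda$ satisfy~\eqref{eq:reduced}, and let $z\in S$. If $\partial_jf_\lambda=0$ whenever $k_j>L$, then $f_\lambda(z)=f_\lambda(\bar z)$. Otherwise take $j$ with $k_j>L$ and $\partial_jf_\lambda\ne0$. By~\eqref{eq:lower} and~\eqref{eq:reduced},
\[
\sigma f_\lambda(z)\ge\sigma f_\lambda(\bar z)\ge\sigma f_\lambda(v)+L|\partial_jf_\lambda|\ge(L-BM)|\partial_jf_\lambda|>0.
\]
In both cases, $z\in N(f_\lambda)$ if and only if $\bar z\in N(f_\lambda)$. So $N(f_\lambda)$ is determined by its intersection with $F$. The remaining reduced vectors contribute only the empty set.
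\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that $\lambda\in\R_+^m$ is not reduced and $f_\lambda$ is integral. Then there is $\mu\in\R_+^m$ such that $f_\mu$ is integral, $\|\mu\|_1\le\|\lambda\|_1-1$, and $f_\mu$ dominates $f_\lambda$.
\end{lemma}

\begin{proof}
Take an index $j$ for which~\eqref{eq:reduced} fails, and let $r=r^j$ and $\Delta=\sigma\,\partial_jf_\lambda$. Then $\Delta$ is a positive integer and $\|\lambda\|_1>M\Delta$. Adding $r$ to a point of $S$ keeps it in $S$ and changes the value of $f_\lambda$ by $\sigma\Delta$.

If $\sigma=1$, start at a point of $S$ where $f_\lambda<0$; one exists because $\lambda$ is not reduced. If $\sigma=-1$, start at a point of $S$ where $f_\lambda\ge0$; one exists because $P_S\ne\emptyset$. In either case, adding $r$ zero or more times brings the value of $f_\lambda$ into $[0,\Delta)$. Hence
\begin{equation}\label{eq:gap}
g(f_\lambda)<\Delta.
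\end{equation}

Use Lemma~\ref{lem:approx} to write $\lambda/\Delta=\rho(d+e)$, and set
\[
\mu=\lambda-\Delta d=\Delta\big((\rho-1)d+\rho e\big)\ge0.
\]
Then $\|\mu\|_1\le\|\lambda\|_1-1$. The difference $f_\lambda-f_\mu=\Delta f_d$ is an integral member of $K$, so $f_\mu$ is integral. By~\eqref{eq:dom}, it remains to show that $g(f_\mu)\ge g(f_\lambda)$. Choose $z\in S$ with $f_\mu(z)=g(f_\mu)$, and consider the integer $k=\sigma f_d(z)$.

If $k\le0$, then $z-kr\in S$ and
\[
f_\lambda(z-kr)=f_\lambda(z)-k\sigma\Delta=f_\lambda(z)-\Delta f_d(z)=g(f_\mu).
\]
So $g(f_\mu)$ is a nonnegative value of $f_\lambda$ on $S$, and is therefore at least $g(f_\lambda)$.

If $k\ge1$, we use that $e\ge0$. Applying~\eqref{eq:lower} to $e$ gives $\sigma f_e(z)\ge-1/2$. Since $f_\mu(z)\ge0$ and $\rho\ge4$,
\[
g(f_\mu)\ge\sigma f_\mu(z)=\Delta\big((\rho-1)k+\rho\,\sigma f_e(z)\big)\ge\Delta(\rho/2-1)\ge\Delta.
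\]
By~\eqref{eq:gap}, this exceeds $g(f_\lambda)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Every $f\in\Pi\cap K_\sigma$ is dominated by some $f'\in\Pi$ with $N(f')\in\mathcal N_\sigma$.
\end{theorem}

\begin{proof}
Scale $f$ to be integral and write $f=f_\lambda$ with $\lambda\ge0$. Apply Lemma~\ref{lem:descent} for as long as the current vector is not reduced. Each application lowers its $1$-norm by at least $1$, so the process stops at a reduced vector $\mu$. The function $f'=f_\mu$ is integral and dominates $f$ by transitivity.
\end{proof}

\section{General inequalities}\label{sec:general}

The main theorem now follows from the preceding three sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The family $\mathcal N=\mathcal N_0\cup\mathcal N_1\cup\mathcal N_{-1}$ is finite by Theorem~\ref{thm:nonuniform} and Lemma~\ref{lem:finite}. Every $f\in\Pi$ has nonuniform signs or lies in $K_1\cup K_{-1}$. By Theorems~\ref{thm:nonuniform} and~\ref{thm:uniform}, it is dominated by some $f'\in\Pi$ with $N(f')\in\mathcal N$. So~\eqref{eq:closure} gives
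\[
P_S=P\cap\bigcap_{N\in\mathcal N}X_N.
\]
By Lemma~\ref{lem:class}, this is a finite intersection of rational polyhedra.
\end{proof}

\section{Mixed-integer setting}\label{sec:mixed}

Now let $P,R\subseteq\R^n\times\R^l$ be rational polyhedra and let $S=R\cap(\Z^n\times\R^l)$. Following~\cite[Section~5]{DGL22}, let $P_S$ consist of the points $(x,y)\in P$ that satisfy $\alpha x\le\floor{\beta}_{\proj_x(S),\alpha}$ whenever $\alpha\in\Z^n$ and $\alpha x\le\beta$ is valid for $P$. The projection argument given there now applies without the hypothesis $P\subseteq\conv(S)$.

\begin{theorem}
For $P$ and $S$ as above, $P_S$ is a rational polyhedron.
\end{theorem}

\begin{proof}
The sets $P'=\proj_x(P)$ and $\proj_x(R)$ are rational polyhedra, and $T=\proj_x(S)$ equals $\proj_x(R)\cap\Z^n$. An inequality $\alpha x\le\beta$ is valid for $P$ exactly when it is valid for $P'$. Hence $P_S=P\cap\big((P')_T\times\R^l\big)$, and $(P')_T$ is a rational polyhedron by Theorem~\ref{thm:main}.
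\end{proof}

\section{Conclusion}

The $S$-CG closure is polyhedral because, up to domination, the valid inequalities of $P$ partition $S$ in only finitely many ways, and each partition contributes one rational polyhedron. Neither fact requires $P$ to lie in $\conv(S)$. Our constant $M$ comes from compactness, so unlike the corresponding constant in~\cite{DGL22} it is not explicit. We do not address the questions raised in~\cite{DGL22} about $S$-splits and $S$-free convex sets, since our argument relies on each cut arising from a single valid inequality for $P$.

\begin{thebibliography}{99}

\bibitem{A12} G.~Averkov. On finitely generated closures in the theory of cutting planes. \emph{Discrete Optimization}, 9:209--215, 2012.

\bibitem{BP14} G.~Braun and S.~Pokutta. A short proof for the polyhedrality of the Chv\'atal-Gomory closure of a compact convex set. \emph{Operations Research Letters}, 42:307--310, 2014.

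\bibitem{C73} V.~Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. \emph{Discrete Mathematics}, 4:305--337, 1973.

\bibitem{CCZ} M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli. \emph{Integer Programming}. Springer, 2014.

\bibitem{DDV14} D.~Dadush, S.~S. Dey, and J.~P. Vielma. On the Chv\'atal-Gomory closure of a compact convex set. \emph{Mathematical Programming}, 145:327--348, 2014.

\bibitem{DGL21} S.~Dash, O.~G\"unl\"uk, and D.~Lee. Generalized Chv\'atal-Gomory closures for integer programs with bounds on variables. \emph{Mathematical Programming}, 190:393--425, 2021.

\bibitem{DGL22} S.~Dash, O.~G\"unl\"uk, and D.~Lee. On a generalization of the Chv\'atal-Gomory closure. \emph{Mathematical Programming}, 192:149--175, 2022. Section and theorem numbers refer to arXiv:2007.04880.

\bibitem{DGLZ} A.~Del Pia, D.~Gijswijt, J.~Linderoth, and H.~Zhu. Integer packing sets form a well-quasi-ordering. arXiv:1911.12841.

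\bibitem{D42} G.~L. Dirichlet. Verallgemeinerung eines Satzes aus der Lehre von den Kettenbr\"uchen nebst einigen Anwendungen auf die Theorie der Zahlen. \emph{Bericht \"uber die Verhandlungen der K\"oniglich Preussischen Akademie der Wissenschaften}, pages 93--95, 1842.

\bibitem{DS12} J.~Dunkel and A.~S. Schulz. A refined Gomory-Chv\'atal closure for polytopes in the unit cube. Technical report, Optimization Online, 2012.

\bibitem{G58} R.~E. Gomory. Outline of an algorithm for integer solutions to linear programs. \emph{Bulletin of the American Mathematical Society}, 64:275--278, 1958.

\bibitem{M74} R.~R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. \emph{Mathematical Programming}, 7:223--235, 1974.

\bibitem{P11} S.~Pokutta. Lower bounds for Chv\'atal-Gomory style operators. Technical report, Optimization Online, 2011.

\bibitem{S80} A.~Schrijver. On cutting planes. \emph{Annals of Discrete Mathematics}, 9:291--296, 1980.

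\bibitem{Z21} H.~Zhu. On the polyhedrality of the Chv\'atal-Gomory closure. arXiv:2106.00295, 2021.

\end{thebibliography}

\end{document}
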